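# The Pilot-Greedy Algorithm and the Price of Robustness in Contextual Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a contextual bandit problem can be polynomially easier with IID data than against an adaptive adversary, and that it can be impossible for one algorithm to be near-optimal in both cases. Take $d$ contexts, $k$ arms, and the hypotheses that use at most $s$ distinct arms. Up to logarithmic factors, and with every rate capped at $T$:

1. The minimax regret for IID data is $\sqrt{s(k+d)T}$. A new algorithm, Pilot-Greedy, attains it for every distribution without knowing $T$.
2. The minimax regret against an adaptive adversary is $\sqrt{kdT}$, even if $s=2$ and the contexts remain IID.
3. An algorithm with IID regret $B$ has adversarial regret at least $kdT/B$. This trade-off is attained for every $B$ between the two minimax rates.

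In particular, every IID-optimal algorithm can be forced into linear regret on a problem where Exp4 has sublinear regret.

## 1 Introduction

In a contextual bandit problem, a player repeatedly sees a context, pulls one of $k$ arms, and observes the reward of that arm only. The aim is to earn nearly as much as the best hypothesis in a class $\mathcal H$ of $m$ maps from contexts to arms. Langford and Zhang (2007) compared two approaches. Exp4 assumes nothing about the data and has regret $O(\sqrt{kT\ln m})$. Their Epoch-Greedy algorithm assumes IID data and is generally slower in $T$, but it can profit from the structure of $\mathcal H$. They asked whether an algorithm could use such structure and still match Exp4 in $T$.

This comparison raises a more basic question: what is the IID assumption worth? Later work suggests that, for finite classes, it mainly saves computation. The standard IID algorithms have the same worst-case bound as Exp4, and "best-of-both-worlds" algorithms obtain IID and adversarial guarantees together, losing at most logarithmic factors.

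We show that the assumption can be worth a polynomial factor in regret, and that collecting this factor means giving up robustness. The main example comes from ad placement. A site has $d$ pages and $k$ candidate ads. A hypothesis selects $s$ ads and assigns one of them to each page. With IID data, the cost of finding the good ads and the cost of matching them to pages add. Against an adversary they multiply.

**Prior Work**. Four lines of work are closest.

1. Exp4 (Auer et al., 2002) and its high-probability versions (Beygelzimer et al., 2011; Neu, 2015) have regret $\tilde O(\sqrt{kT\ln m})$. So do the oracle-based IID algorithms of Dudík et al. (2011) and Agarwal et al. (2014). In our example this is $\tilde O(\sqrt{kdT})$. The dependence on $k$ has been refined for sparse rewards (Erez et al., 2026) and for realizable classification (Hanneke et al., 2026). We place no restriction on the rewards beyond boundedness.
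2. Best-of-both-worlds algorithms begin with Bubeck and Slivkins (2012). For contextual bandits, Dann et al. (2023) combine the Exp4 rate with IID regret of order $k\ln m\ln T/\Delta$ under a gap $\Delta$. The worst case of that bound over $\Delta$ is again the Exp4 rate, up to logarithms. Auer and Chiang (2016) found a conflict between the two worlds, as did Abbasi-Yadkori et al. (2018) for best-arm identification. Both conflicts disappear if logarithmic factors are conceded. We know of no earlier polynomial conflict between the two minimax regrets in this model.
3. Lee et al. (2023) assume that the contexts fall into $s$ groups with identical mean rewards, and obtain regret $\tilde O(\sqrt{s^3(k+d)T})$. Pal et al. (2023) study a related clustered model. We drop the assumption and reduce $s^3$ to the optimal $s$. The idea of screening arms on a few contexts before trying them everywhere appears in Lee et al. Our selection rule is greedy covering (Nemhauser et al., 1978), which Azizi et al. (2022) applied to sequences of bandit tasks. Kong et al. (2020) showed that the value of a good policy can be cheaper to estimate than the policy.
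4. Our adversary is built from the reward-stack representation of a stochastic bandit (Lattimore & Szepesvári, 2020). Filmus et al. (2024) showed that adaptivity helps an adversary in bandit mistake bounds. Trade-offs of product form between different comparators appear in Lattimore (2015).

**What we do**. We prove an IID upper bound, a lower bound on the price of robustness, and a general conversion that pays exactly this price.

1. Section 2 defines the two worlds and the hypothesis classes.
2. Section 3 gives Pilot-Greedy and its regret bound.
3. Section 4 proves both sides of the trade-off.
4. Section 5 works out two examples. The results in the abstract are Theorem 5.1.

## 2 Contextual bandits in two worlds

Contexts lie in $\{1,\dots,d\}$ and arms in $\{1,\dots,k\}$, with $k\ge2$. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(dkT)$.

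**Definition 2.1 (The two worlds)** *In round $t$, a context $x_t$ and a reward vector $r_t\in[0,1]^k$ are generated. The algorithm sees $x_t$, chooses any arm $a_t$, possibly at random, and observes $r_t(a_t)$. In the IID world, the pairs $(x_t,r_t)$ are independent draws from an unknown distribution $P$. In the adversarial world, they are chosen, possibly at random, by an adversary who knows the earlier rounds but not the algorithm's current coins.*

In the IID world, let $p_x$ be the probability of context $x$, and let $p(A)=\sum_{x\in A}p_x$. Write
$$\mu(x,a)=\mathbf E[r(a)\mid x],\qquad R(h)=\sum_xp_x\mu(x,h(x)),\qquad V=\max_{h\in\mathcal H}R(h).$$

**Definition 2.2 (Regret)** *The regret in the IID world and the regret to $h$ in the adversarial world are*
$$\mathrm{Reg}_T=TV-\sum_{t\le T}r_t(a_t),\qquad \mathrm{Reg}_T(h)=\sum_{t\le T}\big(r_t(h(x_t))-r_t(a_t)\big).$$
*The worst-case regrets of an algorithm $\mathcal B$ are*
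$$I_T(\mathcal B)=\sup_P\mathbf E\,\mathrm{Reg}_T,\qquad A_T(\mathcal B)=\sup_{\rm adversary}\ \max_{h\in\mathcal H}\mathbf E\,\mathrm{Reg}_T(h).$$

An adversary may play IID, so $I_T\le A_T$. Placing the maximum outside the expectation makes lower bounds on $A_T$ stronger. Our adversarial upper bounds hold with high probability for all $h$ at once.

**Definition 2.3 (Menu classes)** *For a class $\mathcal G$, let $\mathcal G^{[s]}$ consist of all $h$ for which there are $g_1,\dots,g_s\in\mathcal G$ with $h(x)\in\{g_1(x),\dots,g_s(x)\}$ for every $x$. When $\mathcal G$ consists of the $k$ constant maps, we write $\mathcal M_s$. This is the class of hypotheses using at most $s$ distinct arms.*

Fix a map $\pi_0$ from contexts to arms, to serve as a starting policy. Our bound depends on the distribution through
$$D(P)=\max_{h\in\mathcal H}\Big(\sum_{x:\,h(x)\ne\pi_0(x)}\sqrt{p_x}\Big)^2 .$$
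By Cauchy–Schwarz, $D(P)\le d$.

We use three standard deviation bounds.

**Lemma 2.1** *Let $u>0$.*

*(a) A sum $Z$ of independent Bernoulli variables satisfies $\frac12\mathbf EZ-u\le Z\le2\mathbf EZ+u$, except with probability $2e^{-u}$.*

*(b) The partial sums $S_i$ of at most $L$ IID variables in $[-1,1]$ with mean $\theta$ satisfy $|S_i-i\theta|\le\sqrt{2Lu}$ for all $i$, except with probability $2e^{-u}$.*

*(c) Let $X_t\in[-1,1]$ be martingale differences with conditional variances at most $\rho$, and let $0<\beta\le1$. Then $\sum_{t\le\tau}X_t\le\beta\rho T+u/\beta$ for all $\tau\le T$, except with probability $e^{-u}$.*

**Proof** Part (a) is Markov's inequality applied to $e^{Z}$ and $e^{-Z}$. Part (b) is Hoeffding's maximal inequality. For (c), the bound $e^z\le1+z+z^2$ on $[-1,1]$ makes $\exp(\beta\sum_{t\le\tau}X_t-\beta^2\rho\tau)$ a supermartingale, and Ville's inequality applies. ∎

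## 3 Exploration with the Pilot-Greedy algorithm

Uniform exploration spreads its samples over all $kd$ pairs of a context and an arm. Pilot-Greedy instead measures each arm accurately at a few random contexts. An arm that often beats the current policy there is then tried at the other contexts.

The algorithm keeps an *incumbent* policy $\pi$, which need not belong to $\mathcal H$. It can therefore keep any improvement it finds, whether or not the arm belongs to the best menu.

The basic experiment is a *duel* at a context $x$ between a challenger arm $a$ and $\pi(x)$. For a scale $\delta\in\{\frac12,\frac14,\dots\}$ and an integer $\Lambda\ge1$, put
$$L=32\Lambda/\delta^2,\qquad W=\delta L/4=\sqrt{2L\Lambda}.$$
A duel occupies $2L$ consecutive visits to $x$ and pulls $a$ and $\pi(x)$ alternately. Let $S_i$ be the challenger's total reward minus the incumbent's after $i$ pairs of pulls. If $S_i<-W$, the duel is abandoned. The challenger *wins* if all $L$ pairs are completed and $S_L\ge3W$.

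Let $\theta=\mu(x,a)-\mu(x,\pi(x))$. The *cost* of a duel is $\max(-\theta,0)$ times the number of challenger pulls.

**Proposition 3.1** *Suppose that $|S_i-i\theta|\le W$ throughout a duel. If $\theta\ge\delta$ and all $2L$ visits occur, the challenger wins. If the challenger wins, then $\theta\ge\delta/2$. The cost is at most $24\Lambda/\delta$.*

**Proof** If $\theta\ge\delta$, then $S_i\ge-W$ throughout and $S_L\ge\delta L-W=3W$. A win gives $L\theta\ge2W=\delta L/2$. If $\theta<0$ and the challenger is pulled $i$ times, then $S_{i-1}\ge-W$, so $(i-1)|\theta|\le2W$. The cost is at most $2W+1\le3W$. ∎

The algorithm is given in Figure 1. It runs in *stages*, during which $\pi$ is fixed. In a stage at scale $\delta$, the visits to each context are cut into consecutive *blocks* of $2L$ visits, counted from the start of the stage. Whenever no duel is running at $x$, the algorithm pulls $\pi(x)$. Unfinished duels are dropped when the stage ends.

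> **Input:** $\mathcal G$, split into at most $s$ batches, each recommending at most $\kappa\le k$ distinct arms at any context; a starting policy $\pi_0$; a bound $D\in[1,d]$; a confidence level $\eta\in(0,\frac12]$.
>
> Set $\pi=\pi_0$. For epochs $\ell=1,2,\dots$:
>
> 1. With $C_0$ a large absolute constant, set
> $$\epsilon=2^{-\ell},\quad J=\ell+2,\quad\Lambda=\lceil C_0(\ell+\ln(dk/\eta))\rceil,\quad\lambda=\lceil\Lambda+\ln|\mathcal G|+D/(s\kappa)\rceil,$$
> $$n=2^{16}s\kappa J\Lambda\lambda/\epsilon^2,\qquad M=2^{11}sJ,\qquad T_\ell=2^{17}sJn.$$
> 2. For each of the $J$ scales $\delta\in\{\frac12,\frac14,\dots,\frac\epsilon4\}$ and each batch $\mathcal G'$, repeat the following two stages. Go to step 3 as soon as the epoch has completed $M$ launches.
>    - **Pilot** ($n$ rounds at scale $\delta$). Let $q=\epsilon/(4\delta)$. In every block at $x$ except the first, independently select at most one challenger, giving probability $q/\kappa$ to each arm in $\{g(x):g\in\mathcal G'\}$. The *score* of $g$ is the number of duels, over all $x$, won by the challenger $g(x)$. Find $g\in\mathcal G'$ with the highest score. If that score is below $2\lambda$, move to the next pair $(\delta,\mathcal G')$.
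>    - **Launch** ($34n$ rounds at scale $\delta/2$). At every $x$ with $g(x)\ne\pi_0(x)$, use the second block for a duel with challenger $g(x)$. At the end, set $\pi(x)=g(x)$ wherever the challenger won.
> 3. Follow $\pi$ until the epoch has lasted $T_\ell$ rounds.

Figure 1: Exploration by pilots and launches

An epoch has at most $sJ+M$ pilots and $M$ launches, which fit into $T_\ell$ rounds. Each pilot needs one empirical reward maximization over a batch, so $O(s\ln^2T)$ such steps are made by time $T$.

**Theorem 3.1** *Let $\mathcal H=\mathcal G^{[s]}$ with $s\le d$, and let $D(P)\le D$. With probability at least $1-\eta$, Pilot-Greedy satisfies, for all $T$,*
$$\mathrm{Reg}_T\le C\iota^{3/2}\sqrt{s\big(s\kappa(\iota+\ln|\mathcal G|)+D\big)T},\qquad\iota=\ln(dkT/\eta).$$

A single batch with $\kappa=k$ is always allowed, and even then $k$ does not multiply $D$. For $\mathcal M_s$ we use batches of $\kappa=\lceil k/s\rceil$ arms and $D=d$, which gives the following.

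**Corollary 3.1** *For $\mathcal H=\mathcal M_s$ with $s\le\min(k,d)$ and for every $P$, with probability at least $1-\eta$, $\mathrm{Reg}_T\le C\iota^2\sqrt{s(k+d)T}$ for all $T$.*

**Proof** (of Theorem 3.1) Consider a pilot at scale $\delta$, with $L=32\Lambda/\delta^2\ge\Lambda$. For $g$ in its batch, let $\theta_x(g)=\mu(x,g(x))-\mu(x,\pi(x))$ and
$$A_g^+=\{x:np_x\ge20L,\ \theta_x(g)\ge\delta\},\qquad A_g^-=\{x:np_x\ge L,\ \theta_x(g)\ge\delta/2\}.$$
These sets are determined before the pilot starts. Let $Z_g^\pm$ count the complete blocks at contexts $x\in A_g^\pm$ whose challenger is $g(x)$. Put $\gamma=\epsilon/(2^9sJ)$. The parameters satisfy
$$\frac{qn}{\kappa L}=\frac{\lambda\delta}{\gamma},\qquad n\epsilon^2\ge2^{16}\Lambda(\Lambda+D).\tag{1}$$

*The good event.* In every stage, conditionally on the earlier stages, we require the following.

- The number $N_x$ of visits to each context obeys Lemma 2.1(a) with $u=\Lambda$.
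- In a pilot, given its contexts, the number of duels obeys Lemma 2.1(a) with $u=\Lambda$, and every $Z_g^\pm$ obeys it with $u=\lambda$.
- Given the contexts and challengers, every duel obeys Lemma 2.1(b) with $u=\Lambda$, so Proposition 3.1 applies.

Since $|\mathcal G|e^{-\lambda}\le e^{-\Lambda}$, a stage of length $n'$ fails with probability at most $2(d+n'+3)e^{-\Lambda}$. Epoch $\ell$ therefore fails with probability at most $10dT_\ell e^{-\Lambda}$. As $\ln|\mathcal G|\le d\ln k$, we have $\ln T_\ell=O(\ell+\ln(dk)+\ln\Lambda)$. For large $C_0$, the failure probability is at most $\eta2^{-\ell-1}$.

Assume from now on that no epoch fails. Only challengers with positive $\theta$ win, so $\mu(x,\pi(x))$ never decreases at any $x$.

*What a score reveals.* Let $b_x=\max(\lfloor N_x/(2L)\rfloor-1,0)$ be the number of complete blocks at $x$, other than the first, in the pilot. If $np_x\ge20L$, then
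$$b_x\ge\frac{np_x/2-5L}{2L}\ge\frac{np_x}{8L}.$$
If $b_x\ge1$, then $4L\le N_x\le2np_x+L$, so $np_x\ge L$ and $b_x\le np_x/L$. By Proposition 3.1, the score of $g$ lies between $Z_g^+$ and $Z_g^-$. By (1), their means given the contexts satisfy
$$\mathbf EZ_g^+\ge\frac{\lambda\delta\,p(A_g^+)}{8\gamma},\qquad\mathbf EZ_g^-\le\frac{\lambda\delta\,p(A_g^-)}{\gamma}.$$
A score below $2\lambda$ forces $\mathbf EZ_g^+\le6\lambda$. A score of at least $2\lambda$ forces $\mathbf EZ_g^-\ge\lambda/2$. Hence
$$\text{score}<2\lambda\ \Rightarrow\ \delta\,p(A_g^+)\le48\gamma,\qquad\quad\text{score}\ge2\lambda\ \Rightarrow\ \delta\,p(A_g^-)\ge\gamma/2.\tag{2}$$

*Every launch makes progress.* Suppose $g$ is launched, and let $x\in A_g^-$. Then $g(x)\ne\pi_0(x)$, because $\pi(x)$ is at least as good as $\pi_0(x)$. The launch has blocks of length $8L$, and $x$ is visited at least $17np_x-\Lambda\ge16L$ times. So the duel at $x$ is completed and won. By (2), $R(\pi)$ increases by at least $\frac\delta2p(A_g^-)\ge\gamma/4=\epsilon/M$.

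*Every epoch halves the error bound.* We show by induction that $V-R(\pi)\le\epsilon$ at the end of epoch $\ell$. At its start, $V-R(\pi)\le2\epsilon$, which is trivial for $\ell=1$. If $M$ launches occur, the claim follows from the previous paragraph.

Otherwise, every pair $(\delta,\mathcal G')$ ended with all scores below $2\lambda$. The sets $A_g^+$ only shrink as $\pi$ improves. Thus the final $\pi$ satisfies $\delta\,p(A_g^+)\le48\gamma$ for every scale $\delta$ and every $g\in\mathcal G$.

Let $h^*$ be an optimal hypothesis, formed from $g_1,\dots,g_s$. Put $v_x=\mu(x,h^*(x))-\mu(x,\pi(x))$, so that $V-R(\pi)=\sum_xp_xv_x$. Contexts with $v_x<\epsilon/4$ contribute at most $\epsilon/4$. Every other context has $h^*(x)\ne\pi_0(x)$ and a scale $\delta$ with $\delta\le v_x\le2\delta$. There are two cases.

- At that scale, $np_x<20L$. Then $v_x\le51\sqrt{\Lambda/(np_x)}$. By (1), these contexts contribute at most $51\sqrt{\Lambda D/n}\le\epsilon/4$.
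- At that scale, $np_x\ge20L$. Then $x\in A_{g_i}^+$ for some $i$. Summing over $i$ and the scales, these contexts contribute at most $96sJ\gamma\le\epsilon/4$.

This completes the induction.

*The duels of a stage cost at most $n\epsilon$.* In a pilot, every block that can hold a duel follows a complete block. There are thus at most $n/(2L)$ such blocks, and at most $qn/L+\Lambda$ duels. Their total cost is at most
$$\frac{24\Lambda}\delta\Big(\frac{qn}L+\Lambda\Big)\le\frac3{16}n\epsilon+\frac{96\Lambda^2}\epsilon\le n\epsilon.$$
In a launch, a duel starts at $x$ only if $8L<N_x\le68np_x+L$, which implies $10np_x/L\ge1$. Since $g\in\mathcal H$, the number of duels is at most
$$\sum_{x:\,g(x)\ne\pi_0(x)}\sqrt{10np_x/L}\le\sqrt{10nD/L}.$$
Each costs at most $48\Lambda/\delta$. The total is at most $27\sqrt{\Lambda nD}\le n\epsilon$.

*Summing the regret.* Let $\pi_t$ be the incumbent in round $t$. Then
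$$V-r_t(a_t)=\big[V-R(\pi_t)\big]+\big[\mu(x_t,\pi_t(x_t))-\mu(x_t,a_t)\big]+X_t,$$
where the $X_t$ are martingale differences bounded by 2. By Azuma's inequality and a union bound, $\sum_{t\le T}X_t=O(\sqrt{\iota T})$ for all $T$, except with probability $\eta/2$.

Over any initial part of epoch $\ell$, the first bracket sums to at most $2\epsilon T_\ell$. The second sums to at most the cost of the duels. This is at most $\epsilon T_\ell$, because each stage lasts at least $n$ rounds.

Write $T_\ell=4^\ell K_\ell$, where $K_\ell=2^{33}s^2\kappa J^2\Lambda\lambda$. We have $K_{\ell-1}\le K_\ell\le CK_{\ell-1}$. If round $T$ lies in epoch $\ell\ge2$, then $T>4^{\ell-1}K_{\ell-1}$, and the brackets sum to at most
$$3\sum_{i\le\ell}2^iK_i\le6\cdot2^\ell K_\ell=O(\sqrt{K_\ell T}).$$
If $\ell=1$, the regret is at most $T\le2\sqrt{K_1T}$. In both cases $J$ and $\Lambda$ are $O(\iota)$, and the theorem follows. ∎

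## 4 The trade-off between the two worlds

Pilot-Greedy relies on the contexts it tests being representative of those it does not test. An adversary can arrange otherwise while producing observations that look exactly IID. The next theorem shows that no algorithm avoids this.

**Theorem 4.1** *Let $g_1,\dots,g_K$ each differ from $\pi_0$ at exactly $w\ge1$ contexts. Suppose the sets $E_i=\{(x,g_i(x)):g_i(x)\ne\pi_0(x)\}$ are disjoint, and that $\mathcal H\supseteq\{\pi_0,g_i\}^{[2]}$ for every $i$. Suppose an algorithm, which may know $T$, has $\mathbf E\,\mathrm{Reg}_T\le B$ for every $P$ with uniform contexts. Then there are an $h\in\mathcal H$ and an adversary with IID uniform contexts such that*
$$\mathbf E\,\mathrm{Reg}_T(h)\ge c\,\frac{wT}d\,\min\Big\{1,\frac{Kw}B\Big\}.$$

**Proof** Let $Q_j$ denote a sum of $j$ independent fair signs. By Stirling's formula, there is a constant $c_1\in(0,1]$ such that
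$$\Pr(Q_j=z)\ge c_1/\sqrt n\quad\text{whenever } n\ge100,\ \ n/2\le j\le n,\ \ |z|\le\sqrt n,\ \ z\equiv j\ (\mathrm{mod}\ 2).\tag{3}$$
Let $n$ be the least odd integer that is at least $\max\{100,(256B/(c_1Kw))^2\}$, and let $\Delta=c_1/(16\sqrt n)$. Then
$$\Delta\ge c\min\{1,Kw/B\},\qquad\frac B{\Delta Kw}\le\frac n{16}.\tag{4}$$

*The IID instance.* Under $P_\Delta$, contexts are uniform, arm $\pi_0(x)$ pays exactly $\frac12+\Delta$, and every other arm pays an independent fair coin in $\{0,1\}$. The expected regret is $\Delta$ times the expected number of departures from $\pi_0$. So some set $E_i$ receives at most $B/(\Delta K)$ pulls in expectation. Fix that $i$, and write $g=g_i$ and $F=\{x:g(x)\ne\pi_0(x)\}$.

*The adversary.* For each pair $(x,a)$ with $a\ne\pi_0(x)$, draw an independent tape of fair signs. At context $x$, the reward of $a$ is $(1+Y)/2$, where $Y$ is the first unread entry of its tape. An entry becomes read only when the algorithm pulls $a$ at $x$. Contexts are uniform, and $\pi_0(x)$ pays $\frac12+\Delta$.

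Given the algorithm's observations, the unread entries are always independent fair signs. The observations therefore have the same law as under $P_\Delta$. In particular, the bound on pulls in $E_i$ still holds, and the algorithm's expected total reward is at most $T(\frac12+\Delta)$.

*The comparator.* Let $h(x)=g(x)$ if $x\in F$ and the first $n$ entries on the tape of $(x,g(x))$ have a positive sum. Otherwise let $h(x)=\pi_0(x)$. Then $h\in\mathcal H$, and $h$ depends only on the tapes.

Fix a round $t$ and condition on $x_t\in F$. Let $N$ be the number of entries already read from the tape of $(x_t,g(x_t))$, let $S$ be their sum, and let $Y$ be the next entry. Let $\chi$ indicate that $h(x_t)=g(x_t)$. The reward of $h$ exceeds $\frac12+\Delta$ by $\chi(Y/2-\Delta)$.

Condition further on $x_t$ and the past observations. If $N\ge n$, then $\chi Y$ has mean zero. If $N<n$, then $Y$ affects $\chi$ exactly when the other $n-1$ entries sum to zero, so $\chi Y$ has mean $\frac12\Pr(Q_{n-N-1}=-S)$. This mean is nonnegative. By (3), it is at least $c_1/(2\sqrt n)$ when $N\le n/4$ and $|S|\le\sqrt n$.

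These two conditions hold together with probability at least $\frac12$. Indeed, $x_t$ is uniform on $F$ and independent of the past and the tapes. So $\mathbf EN\le n/16$ by (4), and $\Pr(N>n/4)\le\frac14$. By Kolmogorov's inequality, the probability that one of the first $\lfloor n/4\rfloor$ partial sums of the tape exceeds $\sqrt n$ in absolute value is also at most $\frac14$.

Given $x_t\in F$, the expected excess reward of $h$ is thus at least $c_1/(8\sqrt n)-\Delta=\Delta$. Outside $F$ it is zero. Summing over rounds gives $\mathbf E\,\mathrm{Reg}_T(h)\ge\Delta wT/d$. Some fixed value of the tapes does at least as well, and it fixes both the adversary and $h$. ∎

For the other direction we need Exp4-IX (Neu, 2015). Write $y_t=1-r_t$ for the losses and $m=|\mathcal H|$. Given a rate $\beta>0$, the algorithm follows a hypothesis drawn with probability proportional to $\exp(-\beta\sum_{\tau<t}\hat y_\tau(h(x_\tau)))$. Here
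$$\hat y_t(a)=\frac{y_t(a)I(a_t=a)}{f_t(a)+\beta},$$
$I(\cdot)$ is an indicator, and $f_t(a)$ is the resulting probability of arm $a$. We repeat Neu's argument to obtain a bound that is uniform in time.

**Lemma 4.1** *Let $\Gamma\ge\ln m$. Against any adversary, except with probability $(m+1)e^{-\Gamma}$, Exp4-IX satisfies $\mathrm{Reg}_t(h)\le2\Gamma/\beta+\frac32(\beta kt+\Gamma)$ for all $t$ and all $h\in\mathcal H$.*

**Proof** In each round, $\sum_af(a)\hat y(a)=y(a_t)-\beta\hat y(a_t)$ and $\sum_af(a)\hat y(a)^2\le\hat y(a_t)$. The exponential weights inequality for nonnegative losses then gives
$$\sum_{\tau\le t}y_\tau(a_\tau)-\sum_{\tau\le t}\hat y_\tau(h(x_\tau))\le\frac{\ln m}\beta+\frac{3\beta}2\sum_{\tau\le t}\hat y_\tau(a_\tau).$$
Since $e^z\le1/(1-z)$ for $z<1$, we have $e^{\beta\hat y(a_t)}\le1+\beta y(a_t)/f(a_t)$. So for any set $A$ of arms fixed before the draw, $\exp(\beta\sum_{a\in A}(\hat y(a)-y(a)))$ has conditional mean at most 1. Apply Ville's inequality with $A=\{h(x_\tau)\}$ for each $h$, and with $A$ the set of all arms. This bounds the two estimated sums by $\sum_{\tau\le t}y_\tau(h(x_\tau))+\Gamma/\beta$ and $kt+\Gamma/\beta$. ∎

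We now make an arbitrary IID algorithm robust. The test-and-switch pattern comes from Bubeck and Slivkins (2012). Our test runs Exp4-IX on a small random sample of the rounds.

**Theorem 4.2** *Let $\mathcal H$ be any finite class, $\Gamma=\ln(8m/\eta)$, and $0<B\le\sqrt{k\Gamma T}$. Any algorithm $\mathcal B$ can be converted, given $T$ and $B$, into an algorithm with the following properties.*

1. *Suppose that under $P$, with probability at least $1-\eta$, $\mathcal B$ has $\mathrm{Reg}_t\le B$ for all $t\le T$. Then under $P$ the new algorithm has $\mathrm{Reg}_T\le11B$ with probability at least $1-2\eta$.*
2. *Against every adversary, it has $\max_h\mathrm{Reg}_T(h)\le29k\Gamma T/B$ with probability at least $1-\eta$.*

**Proof** If $B\le k\Gamma$, the second claim is trivial and we use $\mathcal B$ itself. Otherwise put
$$\rho=\frac{B^2}{k\Gamma T},\qquad\beta=\frac\Gamma B,\qquad U=\frac B\rho=\frac{k\Gamma T}B.$$
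Note that $\rho,\beta\le1$ and $U\ge\sqrt{k\Gamma T}\ge B$.

In each round, toss an independent coin $\xi_t\in\{0,1\}$ with mean $\rho$. If $\xi_t=1$, give the round to Exp4-IX with rate $\beta$. Otherwise give it to $\mathcal B$. Each of the two sees only its own rounds. Track
$$\Phi_t=\sum_{\tau\le t}(\xi_\tau/\rho-1)\,r_\tau(a_\tau).$$
Once $\Phi_t>13U$, give all remaining rounds to a fresh Exp4-IX with rate $\sqrt{\Gamma/(kT)}$.

We first consider the process up to this switch. With $u=\Gamma$, the bound in Lemma 2.1(c) is $B/k+B\le2B$. Applied to $\xi_t-\rho$, it shows that Exp4-IX receives at most $\rho T+2B$ rounds. By Lemma 4.1, its regret on those rounds never exceeds
$$2B+\tfrac32(B+2k\Gamma+\Gamma)\le8B.\tag{5}$$

For the first claim, let $h^*$ be optimal. Apply Lemma 2.1(c) to $\xi_t(V-r_t(h^*(x_t)))$. With (5), it bounds the regret relative to $V$ on the Exp4-IX rounds by $10B$. The rounds given to $\mathcal B$ are IID from $P$ and contribute at most $B$. Thus $\mathrm{Reg}_t\le11B$ up to and including the time of a switch.

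Exp4-IX follows a mixture of hypotheses fixed before the round, so $\xi_tr_t(a_t)$ has conditional mean at most $\rho V$. Applying Lemma 2.1(c) to its centered version gives
$$\Phi_t\le2B/\rho+\mathrm{Reg}_t\le13U.$$
Hence the switch never happens, and the first claim holds.

For the second claim, apply Lemma 2.1(c) to $(\rho-\xi_t)r_t(h(x_t))$ for each $h$. With (5), it gives
$$\rho\sum_{\tau\le t}r_\tau(h(x_\tau))\le\sum_{\tau\le t}\xi_\tau r_\tau(a_\tau)+10B,$$
that is, $\mathrm{Reg}_t(h)\le\Phi_t+10U$. The increments of $\Phi$ are at most $1/\rho\le U$, so the regret up to the switch is at most $24U$. By Lemma 4.1, the remaining rounds add at most $5\sqrt{k\Gamma T}\le5U$.

In either claim, the lemmas used fail with total probability at most $8me^{-\Gamma}=\eta$. ∎

## 5 Examples

The first example allows all distributions and has many arms. The second has two arms and a fixed context distribution.

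### 5.1 Hypotheses with few distinct arms

We need the standard lower bound for unrelated contexts, which follows the argument of Auer et al. (2002).

**Lemma 5.1** *Suppose there are $d'$ contexts, each with $k'\ge2$ designated arms, on which $\mathcal H$ realizes every choice of designated arms. Then every algorithm has $I_T\ge c\min\{T,\sqrt{d'k'T}\}$.*

**Proof** Make these contexts equally likely, and let undesignated arms pay 0. At each context, independently choose a uniformly random designated arm to be good. Good arms pay Bernoulli rewards with mean $\frac12+\Delta$, and the other designated arms pay fair coins, where $\Delta=\min\{\frac14,\sqrt{d'k'/(32T)}\}$.

Fix a context $x$ and the good arms elsewhere. Let $\phi_a$ be the average over rounds of the probability, given the past, that the algorithm would pull $a$ at $x$. Let $P_a$ be the law of play when $a$ is good at $x$, and $P_0$ the law when no arm is good there. Then $\sum_a\mathrm{KL}(P_0\|P_a)\le4\Delta^2T/d'$. By the inequalities of Pinsker and Jensen,
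$$\frac1{k'}\sum_a\mathbf E_a\phi_a\le\frac1{k'}+\sqrt{\frac{2\Delta^2T}{d'k'}}\le\frac34.$$
So the average regret is at least $\Delta T/4$. ∎

**Theorem 5.1** *Let $\mathcal H=\mathcal M_s$ with $2\le s\le\min(k,d)$, and let $T\ge2$. Then*
$$\inf_{\mathcal B}I_T(\mathcal B)=\tilde\Theta\big(\min\{T,\sqrt{s(k+d)T}\}\big),\qquad\inf_{\mathcal B}A_T(\mathcal B)=\tilde\Theta\big(\min\{T,\sqrt{kdT}\}\big).$$
*Every algorithm with $I_T\le B$ has $A_T\ge c\min\{T,kdT/B\}$. Moreover, whenever $C\ln^2(dkT)\sqrt{s(k+d)T}\le B\le\sqrt{kdT}$,*
$$\inf\{A_T(\mathcal B):I_T(\mathcal B)\le B\}=\tilde\Theta\big(\min\{T,\ kdT/B\}\big).$$

**Proof** Take $\eta=1/T$, so that failure events add at most 2 to an expected regret. Note that $2^d\le m\le k^d$, so $\Gamma=\ln(8mT)$ lies between $d\ln2$ and $\tilde O(d)$.

The IID upper bound is Corollary 3.1. The IID lower bound is Lemma 5.1, used with $(d',k')=(s,k)$ and with $(d',k')=(d,s)$.

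Apply Theorem 4.1 with $\pi_0$ one constant map and $g_1,\dots,g_{k-1}$ the others, so that $w=d$ and $K=k-1$. This gives $A_T\ge c\min\{T,kdT/B\}$. Since $I_T\le A_T$, we may take $B=A_T$, which yields the adversarial minimax lower bound. Lemma 4.1 with $\beta=\sqrt{\Gamma/(kT)}$ matches it.

For the last upper bound, apply Theorem 4.2 to Pilot-Greedy, with $B/12$ in place of $B$. ∎

For instance, let $s=2$ and $k=d=\lceil T^{0.4}\rceil$. The minimax regrets are $\tilde\Theta(T^{0.7})$ and $\tilde\Theta(T^{0.9})$. Any algorithm with IID regret $O(T^{0.8})$ has adversarial regret $\Omega(T)$.

No class has a substantially larger gap between the two worlds. Let $\mathcal H$ have Natarajan dimension $N\ge1$, and let $k$ now be the largest number of distinct arms it recommends at one context. For $T\ge kN$, Lemma 5.1 gives IID regret $\Omega(\sqrt{(k+N)T})$. Natarajan's (1989) bound $m\le(dk^2)^N$ and Lemma 4.1 give adversarial regret $\tilde O(\sqrt{kNT})$. The ratio is thus $\tilde O(\sqrt{\min(k,N)})$, and $\mathcal M_2$, for which $N=d$, attains it.

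Finally, suppose that the vectors $\mu(x,\cdot)$ take at most $s$ distinct values, as in Lee et al. (2023). Then $\mathcal M_s$ contains a policy that is optimal among all policies, and Corollary 3.1 bounds the regret to it by $\tilde O(\sqrt{s(k+d)T})$. The hard IID instances above satisfy this assumption, so the rate is optimal there too.

### 5.2 Two arms with a distribution-dependent bound

Let $k=2$, and let the contexts form a $w\times w$ grid with $w\ge2$. In the IID world, restrict attention to uniform contexts, with arbitrary rewards. Let $\pi_0$ always pull arm 1, and let $g_i$ pull arm 2 exactly on row $i$. Take $\mathcal G=\{\pi_0,g_1,\dots,g_w\}$ and $\mathcal H=\mathcal G^{[2]}$. A hypothesis may then use arm 2 on any subset of two rows, and $\ln m=\Theta(w)$.

Here $D(P)=4$ for every $w$. Theorem 3.1 gives IID regret $\tilde O(\sqrt T)$, while the Exp4 bound is $\tilde O(\sqrt{wT})$. Theorem 4.1, with $K=w$ and $d=w^2$, shows that IID regret $B$ forces adversarial regret at least $c\min\{T/w,\,wT/B\}$. Arguing as in Theorem 5.1 gives two consequences.

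- For $w=\lceil T^{1/3}\rceil$, the adversarial minimax regret is $\tilde\Theta(T^{2/3})$, even when the contexts remain IID uniform.
- For $w=\lceil T^{1/4}\rceil$, the adversarial minimax regret is $\tilde\Theta(T^{5/8})$. Among algorithms with IID regret at most $B$, where $C\sqrt T\ln^2T\le B\le T^{5/8}$, the best adversarial regret is $\tilde\Theta(T^{5/4}/B)$. At the lower end this is $\tilde\Theta(T^{3/4})$.

For this class, a distribution-dependent complexity can therefore be combined with the $\sqrt T$ rate, but the guarantee of Exp4 cannot be kept as well.

## 6 Conclusion

For menu classes, IID data turn the product of the number of arms and the number of contexts into a sum. An algorithm that improves on the Exp4 rate by some factor in the IID world must lose that factor in the adversarial world, until its regret becomes linear. By Theorem 4.2, a larger loss is not needed for any finite class, up to logarithmic factors, when the IID guarantee holds uniformly in time with high probability.

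Two questions remain. Our adversary reacts to the algorithm's past pulls, and we do not know whether a polynomial conflict in expected regret can occur for deterministic hypotheses against oblivious adversaries. We have also determined the IID minimax regret only for particular classes. A characterization for all classes would have to distinguish the two worlds, which the quantity $k\ln m$ does not.
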